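# Iterating Bayesian inference on its own errors: An H-theorem and an Ising attractor for Gaussian bond measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the bonds of an Ising ferromagnet are measured with Gaussian noise of matched strength, $J=2\Gamma$, the errors of a Bayesian guess are again distributed as the Ising model. We ask what happens for other priors, when the error pattern is measured in its turn and the process is repeated. For every prior on a finite graph we prove an H-theorem: the Ising free energy at coupling $2\Gamma$ is no larger for the error distribution than for the prior. The only self-reproducing priors are this Ising measure and its restrictions to subgroups, and every prior of full support converges to the Ising measure. On periodic hypercubic lattices, with stray spin flips added at an arbitrarily small rate that vanishes suitably in time, the free energy density converges uniformly in the system size and the prior, for every $\Gamma$. The limiting Edwards-Anderson correlator is then the Ising two-point function, which in dimension $d\ge2$ has long-range order exactly for $\Gamma>J_c/2$. The results extend to all protocols that obey the Wiese-Das-Nahum criterion for enlarged replica symmetry and an exponential moment bound.

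## I. Introduction

What do the mistakes of a Bayesian observer look like? Let a spin configuration $S$ be drawn from a prior $\mu$. The observer reads each bond energy with a Gaussian error of variance $1/2\Gamma$, and draws a guess $S'$ from the posterior. The mistakes are recorded by the overlap $\Phi_x=S_xS'_x$. Its two-point function is the Edwards-Anderson correlator, which diagnoses the phase transitions of the inference problem [1–3].

Wiese, Das and Nahum [4] found a case with a very simple answer. If the prior is the Ising measure $\pi$ at coupling $J=2\Gamma$, then

$$S\sim\pi\quad\Longrightarrow\quad\Phi\sim\pi .\tag{1}$$

This follows from an enlarged replica symmetry, found independently by Patil et al. [5]. The resulting "higher Nishimori" identities have been extended to Potts models [6] and to spin models associated with quantum codes [7]. They require a prior that is tuned to the measurement.

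Since $\Phi$ is itself a spin configuration, Eq. (1) can be read as a fixed-point equation. Write $\mathcal T\mu$ for the law of $\Phi$ when the prior is $\mu$. Which other priors reproduce themselves, and where does an arbitrary prior go when $\mathcal T$ is iterated?

The iteration describes measurement with feedback. The observer tries to align all spins by flipping those guessed to be down, which turns $S$ into $\Phi$. The record is then discarded. In the next round the observer knows only the law of the new configuration. No Hamiltonian appears in these rules.

We obtain three results. First, $\mathcal T$ obeys an H-theorem. For any prior on any finite graph,

$$F(\mathcal T\mu)\le F(\mu),\qquad F(\mu)=-2\Gamma\sum_{\langle xy\rangle}\mathbb E_\mu S_xS_y-H(\mu),\tag{2}$$

where $H$ is the Shannon entropy. The precision of the measuring device thus acts as an inverse temperature.

Second, Eq. (1) has a converse. On a finite graph, $\pi$ is the only self-reproducing prior of full support, and it attracts all priors of full support. The remaining fixed points are unstable "frozen" ones, in which certain products of spins equal $+1$ with certainty.

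Third, on periodic hypercubic lattices the free energy density converges at a rate that does not depend on the size or on the prior. For this we add stray flips, for instance with probability $\eta/t^2$ per site in round $t$, with $\eta>0$ as small as we like. The result holds in the paramagnet, at criticality and in the ordered phase. For $d\geq 2$, taking the number of rounds and the size to infinity before the distance, it gives the exact ordering threshold $\Gamma=J_c/2$ for every initial state.

These results hold for the class of protocols singled out in Ref. [4], under a moment bound. We also prove that no other protocol with finite likelihood ratios satisfies Eq. (1) on arbitrarily long rings.

The closest precedents are as follows. Without measurement, $\mathcal T\mu$ is the convolution square of $\mu$. Our first two results then reduce to the growth of entropy under convolution and to convergence to the uniform measure on a subgroup [8, 9]. Holley used the free energy as a Lyapunov function for Glauber dynamics [10]. Caputo and Sinclair, and Caputo and Morellini, constructed nonlinear collision dynamics that converge to Ising measures, with rates at high temperature [11]. In those dynamics the Gibbs weight is built into the transition rule through detailed balance. We know of no earlier study of the iteration of $\mathcal T$.

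### A. Overview of this work

The enlarged symmetry is usually exhibited by adding a gauge-redundant replica [4, 5, 12]. We add this replica for an arbitrary prior (Sec. II). Part of the symmetry survives: given the couplings, the truth, the extra replica and the guess form three consecutive states of a reversible Markov chain. The prior describes one step of this chain and the error law describes two. The information lost in the second step gives the H-theorem (Sec. III), and the case of no loss gives the fixed points (Sec. IV).

The H-theorem alone gives no uniform rate, because a large system might linger near a frozen fixed point. In Sec. V we control this with a local quantity modeled on the Fisher information in Stam's inequality [13]. It is monotone up to an error that the H-theorem bounds.

## II. Measuring the error pattern

### A. Setup

Take $N$ sites, and regard $\Omega=\{\pm1\}^N$ as a group under sitewise multiplication, with identity $\mathbf 1$. A *bond* $e$ is a nonempty set of sites, and $S_e=\prod_{x\in e}S_x$. We measure a finite family $E$ of bonds. Nearest-neighbor pairs are the main example.

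A protocol is specified by a probability measure $\gamma$ on $\mathbb R$ that is symmetric under $K\to-K$ and satisfies $\int e^{6|K|}d\gamma<\infty$. Given $S$, the outcomes $K_e$ are independent, with

$$P(dK_e\mid S_e)=e^{(K_e-J)(1+S_e)}\,\gamma(dK_e),\qquad e^{2J}:=\int e^{2K}\gamma(dK).\tag{3}$$

Here $J\ge0$ is a property of the measuring device. Half the log-likelihood ratio is $M_e=K_e-J$. In this variable, the symmetry of $\gamma$ is the criterion $P(M|{-1})=P(-M-2J|{-1})$ of Ref. [4].

If $\gamma$ is Gaussian with variance $2\Gamma$, then $J=2\Gamma$, and $K_e/J-1$ equals $S_e$ plus Gaussian noise of variance $1/2\Gamma$. A two-point measure $\gamma$ gives the asymmetric binary protocol of Ref. [4]. Appendix A explains why we restrict to the form (3).

Given a prior $\mu$, draw $S\sim\mu$, then the record $K$, then a guess $S'$ from the posterior $\langle\cdot\rangle_K$, independently of $S$ given $K$. The law of $\Phi=SS'$ is $\mathcal T\mu$. For any set $A$ of sites,

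$$\mathbb E\,\Phi_A=\mathbb E\langle S_A\rangle_K^2 .\tag{4}$$

Let $\pi(S)=Z^{-1}\exp(J\sum_eS_e)$. We abbreviate the relative entropy $D(\mu\|\pi)$ as $D(\mu)$. It is the excess free energy,

$$D(\mu)=\ln Z-J\sum_e\mathbb E_\mu S_e-H(\mu).\tag{5}$$

### B. Main results

**Theorem 1.** For every prior, $D(\mathcal T\mu)\le D(\mu)$. Equality is possible only if $\mu$ is $\pi$ conditioned on a coset of a subgroup of $\Omega$.

**Theorem 2.** The fixed points of $\mathcal T$ are exactly the measures $\pi_U=\pi(\,\cdot\mid U)$, with $U$ a subgroup of $\Omega$. For every prior, $\mathcal T^t\mu\to\pi_U$ as $t\to\infty$, where $U$ is generated by the products of pairs of elements of the support of $\mu$. In particular, every prior of full support converges to $\pi$.

The proofs of these two theorems are unchanged if $\gamma$, and hence $J$, depends on the bond. They therefore also cover the long-range measurements and the $\mathbb Z_2$ gauge theory of Ref. [4].

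To reach $\pi$ from *every* prior, something must perturb the frozen fixed points. Let $\mathcal R_\eta$ flip each spin independently with probability $\eta$, and set

$$\mu_{t+1}=\mathcal R_{\eta_{t+1}}\mathcal T\mu_t,\qquad \tfrac12\ge\eta_1\ge\eta_2\ge\dots>0 .\tag{6}$$

**Theorem 3.** Fix $d\ge1$ and a protocol (3), and measure the nearest-neighbor bonds of the torus $(\mathbb Z/L\mathbb Z)^d$. Suppose that $t\eta_t\to0$ and $t^{-1/2}\ln\eta_t\to0$. Then

$$\lim_{t\to\infty}\ \sup_{L\ge3}\ \sup_{\mu_0}\ L^{-d}D(\mu_t)=0 .$$

For $\eta_t=\eta_1/t^2$ the supremum is $O((\ln t)^{-1/d})$.

The flips can be extremely rare. For example, $\eta_t\propto\exp(-t^{1/3})$ is allowed, and the expected number of stray flips per site over the whole history can be arbitrarily small.

**Corollary 4.** Under the hypotheses of Theorem 3, let $A\subset\mathbb Z^d$ be a finite set of even size, and compute averages with the prior $\mu_t$. As $t$ and $L$ tend to infinity in any manner, uniformly in $\mu_0$,

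$$\frac1{L^d}\sum_y\mathbb E\langle S_{A+y}\rangle_K^{\,l}\longrightarrow\langle S_A\rangle_J\qquad(l=1,2),\tag{7}$$

where the right side is the Ising correlator on $\mathbb Z^d$. For Gaussian measurements and $d\ge2$, the limiting Edwards-Anderson correlator has long-range order if and only if $\Gamma>J_c/2$.

### C. An extra replica for an arbitrary prior

Put $f=\mu/\pi$ and $K\cdot S=\sum_eK_eS_e$, and write $\gamma$ also for the product measure over bonds. By (3), the joint law of $(K,S)$ is

$$Z^{-1}e^{-J|E|}\,f(S)\,e^{K\cdot\mathbf 1+K\cdot S}\,\gamma(dK).$$

The posterior is therefore proportional to $f(S)e^{K\cdot S}$.

Draw $c$ uniformly from $\Omega$, independently of everything else, and define

$$a=cS,\qquad b=cS',\qquad G_e=c_eK_e .$$

Then $S=ca$, $S'=cb$ and $\Phi=ab$. Since $\gamma$ is symmetric, the joint law of the new variables is

$$P(dG,a,b,c)=\frac{e^{-J|E|}}{2^NZ}\,\gamma(dG)\,e^{G\cdot a+G\cdot b+G\cdot c}\,\frac{f(ca)f(cb)}{Y(G,c)},\qquad Y(G,c)=\sum_sf(cs)e^{G\cdot s}.\tag{8}$$

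We compare its pair marginals with the reference law

$$\Pi(dG,a,s)=\frac{e^{-J|E|}}{2^NZ}\,\gamma(dG)\,e^{G\cdot a+G\cdot s}.$$

Three facts can be read off from these formulas.

1. Under $\Pi$, given $G$, the two configurations are independent, each with law $\nu_G(s)\propto e^{G\cdot s}$.
2. We have $\Pi(a,s)=2^{-N}\pi(as)$. Under $\Pi$, given $(a,s)$, the variables $a_eG_e$ are independent measurements (3) of the configuration $as$.
3. Under $P$, the triple $(G,a,c)$ has law $f(ac)\,\Pi$, which is symmetric in $a$ and $c$. Given $(G,c)$, the configurations $a$ and $b$ are independent and identically distributed. Hence $(G,a)$, $(G,b)$ and $(G,c)$ all have the same law.

When $f=1$, all three replicas are interchangeable, and we recover Eq. (1). Fact 3 is the part of this symmetry that holds for every prior.

## III. The H-theorem

### A. Entropy production

We prove the identity

$$D(\mu)-D(\mathcal T\mu)=\sigma_1+\sigma_2,\tag{9}$$

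where

$$\sigma_1=I(a;c\mid G,b),\qquad \sigma_2=\mathbb E\,D\big(P_{G|a,b}\,\big\|\,\Pi_{G|a,b}\big).$$

Here $I$ is the conditional mutual information, and both terms are nonnegative. The term $\sigma_2$ measures how far the old record, transformed to $(S_eK_e)_e$, is from a fresh measurement of $\Phi$.

For $s=b$ or $s=c$, the chain rule and Fact 1 give

$$D(P_{G,a,s}\|\Pi)=D(P_G\|\Pi_G)+\mathbb E\,D(P_{a|G}\|\nu_G)+\mathbb E\,D(P_{s|G}\|\nu_G)+I(a;s\mid G).$$

For $s=c$ the left side is $\mathbb E\ln f(S)=D(\mu)$, so every term is finite. By Fact 3, the first three terms on the right are the same for $s=b$ and $s=c$. Therefore

$$D(\mu)-D(P_{G,a,b}\|\Pi)=I(a;c\mid G)-I(a;b\mid G)=\sigma_1 .$$

The last step uses $I(a;b\mid G,c)=0$.

Next, $a$ is uniform and independent of $\Phi$, so $P(a,b)=2^{-N}\mathcal T\mu(ab)$. Applying the chain rule in the other order, with Fact 2,

$$D(P_{G,a,b}\|\Pi)=D(\mathcal T\mu)+\sigma_2 .$$

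This proves (9).

### B. The case of equality

Suppose $\sigma_1=0$. Then $a$ is independent of $c$ given $(G,b)$. It is also independent of $b$ given $(G,c)$. Thus, for almost every $G$,

$$P(a\mid G,c)=P(a\mid G,b)\qquad\text{whenever } f(cb)>0 .$$

Fix such a $G$, and let $s_1,s_2$ lie in the support of $\mu$. Apply this with $b=s_1$, first for $c=\mathbf 1$ and then for $c=s_1s_2$. We obtain

$$\frac{f(a)}{Y(G,\mathbf 1)}=\frac{f(s_1s_2a)}{Y(G,s_1s_2)}\qquad\text{for all }a.$$

Summing over $a$ shows that the denominators agree. So $f$ is invariant under the group $U$ generated by the products $s_1s_2$. The support of $f$ lies in a single coset of $U$, and hence $f$ is a multiple of the indicator of that coset. This completes the proof of Theorem 1. ∎

## IV. Self-reproducing priors

### A. Fixed points

Every posterior has the same support as $\mu$. The support of $\mathcal T\mu$ is therefore the set of products of two elements of the support of $\mu$. Moreover,

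$$\mathcal T\mu(\mathbf 1)=\mathbb E\sum_sP(S=s\mid K)^2\ge2^{-N}.\tag{10}$$

By Theorem 1, a fixed point is $\pi$ conditioned on a coset. By (10) this coset contains $\mathbf 1$, so it is a subgroup.

Conversely, let $f$ be proportional to the indicator of a subgroup $U$. Then (8) forces $a,b,c$ into the same coset, and $Y(G,c)=Y(G,a)$. The sum over $c$ cancels this denominator. What remains is $\Pi$ conditioned on $ab\in U$, so $\mathcal T\pi_U=\pi_U$.

### B. Convergence

In this subsection $\mu_t=\mathcal T^t\mu$. All likelihood ratios are finite and positive, so the posterior depends continuously on the prior. By dominated convergence, $\mathcal T$ is continuous.

Since $D(\mu_t)$ is nonincreasing, every limit point $\nu$ of the sequence satisfies $D(\mathcal T\nu)=D(\nu)$. By Theorem 1 and (10), $\nu$ is one of the finitely many fixed points. Continuity and compactness then give $\mu_{t+1}-\mu_t\to0$, so the sequence converges to a single fixed point $\pi_{U'}$.

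Let $U$ be the group in Theorem 2. For $t\ge1$ the support of $\mu_t$ lies in $U$ and generates it, so $U'\subset U$. Suppose $U'\ne U$. Then $\epsilon_t=\mu_t(\Omega\setminus U')$ is positive and tends to zero.

Let $v$ be the posterior probability of $\Omega\setminus U'$ in round $t$. It has mean $\epsilon_t$ and satisfies $v\le\epsilon_t\exp(2\sum_e|K_e-J|)$. Hence $\mathbb Ev^2\le C_E\,\epsilon_t^2$, with $C_E$ independent of $t$. If exactly one of $S,S'$ lies outside $U'$, so does their product. Thus

$$\epsilon_{t+1}\ge2\,\mathbb E\,v(1-v)\ge2\epsilon_t-2C_E\,\epsilon_t^2 .$$

This contradicts $\epsilon_t\to0$, and proves Theorem 2. ∎

Frozen fixed points are unstable because a rare defect can enter the error pattern through either the truth or the guess.

## V. Convergence uniformly in the system size

The constant $C_E$ above grows exponentially with the volume, so we need a local argument. Assume that each site belongs to at most $z$ bonds and that each bond has at most $z$ sites. From now on, $C$ denotes positive constants that depend only on $\gamma$ and $z$.

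### A. A local Fisher information

Let $S^x$ be $S$ with the spin at $x$ flipped. For $\mu$ of full support, define

$$w_x(S)=\frac{\pi(S^x)}{\pi(S)}=e^{-2J\sum_{e\ni x}S_e},\qquad r_x(S)=\frac{f(S^x)}{f(S)},\qquad \ell(\mu)=1+\max_{x,S}|\ln r_x(S)| .$$

We measure the local departure from Ising equilibrium by

$$\delta_x(\mu)=\mathbb E_\mu\big[\mu(S_x=1\mid S_{\ne x})-\pi(S_x=1\mid S_{\ne x})\big]^2 .$$

With $\varphi(u)=u-1-\ln u\ge(\sqrt u-1)^2$, set

$$\mathcal E_x(\mu)=\mathbb E_\mu[w_x\varphi(r_x)]=1-\mathbb E_\mu w_x-\mathbb E_\mu[w_x\ln r_x].\tag{11}$$

The second form uses $\mathbb E_\mu[w_xr_x]=\sum_S\mu(S^x)=1$. Let $\delta$ and $\mathcal E$ denote the averages over $x$. Then $0\le\mathcal E(\mu)\le C\ell(\mu)$.

**Lemma 5.** If $\mu$ has full support, then $\ell(\mathcal T\mu)\le\ell(\mu)+C$, and

$$C^{-1}\delta(\mu)\le\mathcal E(\mu)-\mathcal E(\mathcal T\mu)+C\,\ell(\mu)\sqrt{\sigma_2/N}.\tag{12}$$

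*Proof.* Fix $x$ and drop it from $w_x$ and $r_x$. Let $\bar r$ be the ratio $r$ computed for $\mathcal T\mu$, and put

$$r_1=r(S),\quad r_2=r(S'),\quad r_3=\bar r(\Phi),\qquad \rho=e^{-2\sum_{e\ni x}G_ea_e},\quad g=\sum_{e\ni x}|G_e| .$$

*Step 1: an identity.* Since $G_ea_e=K_eS_e$, Eq. (3) gives $\mathbb E[\rho\mid S]=w(S)$. Flipping $a_x$ sends $\Phi$ to $\Phi^x$ and multiplies the density (8) by $\rho r_1$. Hence

$$\mathbb E[\rho r_1\mid\Phi]=\frac{\mathcal T\mu(\Phi^x)}{\mathcal T\mu(\Phi)}=w(\Phi)\,r_3 .\tag{13}$$

Write $\tilde w(\Phi)=\mathbb E[\rho\mid\Phi]$ and $\mathcal G=\mathbb E[\rho\,\varphi(r_1/r_3)]$. Expanding $\varphi$,

$$\mathcal G=\mathbb E\,w(\Phi)-\mathbb E\,w(S)-\mathbb E[w(S)\ln r_1]+\mathbb E[\tilde w(\Phi)\ln r_3].$$

By (11), this reads

$$\mathcal G=\mathcal E_x(\mu)-\mathcal E_x(\mathcal T\mu)+\mathbb E\big[(\tilde w(\Phi)-w(\Phi))\ln r_3\big].\tag{14}$$

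*Step 2: a lower bound on $\mathcal G$.* We bound $\mathcal G$ in three ways. The first uses only $\rho\ge e^{-2g}$. The second then exchanges $a$ and $b$, which replaces $r_1$ by $r_2$.

For the third, change variables by flipping the extra replica $c$ at $x$. This fixes $\rho$ and $r_3$, and replaces $r_1$ by $1/r_1$. It multiplies the density (8) by

$$r_1r_2\,e^{G\cdot c^x-G\cdot c}\,\frac{Y(G,c)}{Y(G,c^x)}\ge r_1r_2\,e^{-4g},$$

because $Y(G,c^x)=\sum_sf(cs)e^{G\cdot s^x}\le e^{2g}Y(G,c)$.

Adding the three bounds and using $\varphi(u)\ge(\sqrt u-1)^2$,

$$3\mathcal G\ge\mathbb E\,e^{-6g}\Big[\big(\sqrt{r_1/r_3}-1\big)^2+\big(\sqrt{r_2/r_3}-1\big)^2+\frac{r_2}{r_3}\big(1-\sqrt{r_1r_3}\big)^2\Big].$$

When $r_1<1$, the bracket is at least $\frac14(1-\sqrt{r_1})^2\ge\frac1{16}(1-r_1)^2$. To see this, use the second term if $r_2<r_3/4$. Otherwise use the first term if $r_3\ge1$ and the third if $r_3<1$.

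Since $g=\sum_{e\ni x}|K_e|$, we have $\mathbb E[e^{-6g}\mid S]\ge C^{-1}$. Therefore $\mathcal G\ge C^{-1}\mathbb E_\mu(1-r)_+^2$.

Now label each pair $\{S,S^x\}$ so that $r(S)\le1$. Let $p$ and $p_0$ be the probabilities of $S$, given the pair, under $\mu$ and $\pi$. Then $p-p_0=p(1-p_0)(1-r(S))$, so $(p-p_0)^2\le p\,(1-r(S))^2$. Averaging over pairs gives

$$\mathcal G\ge C^{-1}\delta_x(\mu).\tag{15}$$

*Step 3: a bound on $\ln r_3$.* Condition on $a,b,c$ and on all $G_e$ with $x\notin e$. By (8), the remaining couplings have a density with respect to $\gamma$ that is proportional to a function lying between $e^{-4g}$ and $e^{4g}$. Also $e^{-2g}\le\rho\le e^{2g}$. The moment assumption on $\gamma$ then gives $C^{-1}\le\tilde w\le C$. With (13), this yields $|\ln r_3|\le\max|\ln r|+C$, which is the first claim of the lemma.

*Step 4: a bound on $\tilde w-w$.* Let $P_x$ and $\Pi_x$ be the laws of $(G_e)_{e\ni x}$ given $(a,b)$, under $P$ and $\Pi$ respectively. Put $\kappa_x=\mathbb E\,D(P_x\|\Pi_x)$. By Fact 2, $\Pi_x(\rho)=w(\Phi)$. The Cauchy-Schwarz inequality and the bound $\int(\sqrt{dP_x}-\sqrt{d\Pi_x})^2\le D(P_x\|\Pi_x)$ give

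$$|P_x(\rho)-\Pi_x(\rho)|^2\le2\big[P_x(\rho^2)+\Pi_x(\rho^2)\big]\,D(P_x\|\Pi_x).$$

By (3), $\mathbb E\rho^2\le C$ and $\Pi_x(\rho^2)\le C$. Taking square roots, averaging and applying Cauchy-Schwarz again, we get $\mathbb E|\tilde w(\Phi)-w(\Phi)|\le C\sqrt{\kappa_x}$.

Finally, $\sum_x\kappa_x\le z\sigma_2$. Indeed, order the bonds and expand $\sigma_2$ by the chain rule, with one term per bond. The reference law is a product measure. By convexity, $\kappa_x$ is thus at most the sum of the terms with $e\ni x$. Each term is used at most $z$ times.

Insert (15) and Steps 3 and 4 into (14), and average over $x$ using $N^{-1}\sum_x\sqrt{\kappa_x}\le\sqrt{z\sigma_2/N}$. This gives (12). ∎

### B. Summing over rounds

Two further estimates are proved in Appendix B.

**Lemma 6.** For $0<\eta\le\frac12$ and any $\mu$,

$$\ell(\mathcal R_\eta\mu)\le C\ln(1/\eta),\qquad D(\mathcal R_\eta\mu)\le D(\mu)+CN\eta .$$

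If $\mu$ has full support, then also $\mathcal E(\mathcal R_\eta\mu)\le\mathcal E(\mu)+C\eta\,\ell(\mu)$.

**Lemma 7.** On the torus, for every $\mu$ of full support and every integer $k\ge1$,

$$D(\mu)/N\le C/k+e^{Ck^d}\delta(\mu).$$

Consider the dynamics (6) during the rounds $T\le t<2T$, with $T\ge1$, and put $\lambda=\ln(1/\eta_{2T})$. Lemmas 5 and 6 bound both $\ell(\mu_t)$ and $\ell(\mathcal T\mu_t)$ by $C\lambda$. They then give

$$C^{-1}\delta(\mu_t)\le\mathcal E(\mu_t)-\mathcal E(\mu_{t+1})+C\lambda\Big(\sqrt{\sigma_2(\mu_t)/N}+\eta_T\Big).$$

By (9) and Lemma 6,

$$\sigma_2(\mu_t)\le D(\mu_t)-D(\mu_{t+1})+CN\eta_T .$$

Both differences telescope. We have $0\le\mathcal E(\mu_t)\le C\lambda$ and $0\le D(\mu_t)\le-\ln\min\pi\le CN$. Summing over $t$ and using Cauchy-Schwarz,

$$\frac1T\sum_{t=T}^{2T-1}\delta(\mu_t)\le\varepsilon_T:=C\,\ln(1/\eta_{2T})\,\sqrt{T^{-1}+\eta_T}.\tag{16}$$

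This holds for every initial prior and every system with the degree bound $z$. For $\eta_t=\eta_1/t^2$, the right side is $O(T^{-1/2}\ln T)$.

*Proof of Theorem 3.* The hypotheses give $\varepsilon_T\to0$. For $t\ge2$, take $T=\lfloor t/2\rfloor$. By (16), some round $s\in[T,2T)$ has $\delta(\mu_s)\le\varepsilon_T$. Apply Lemma 7 in round $s$, and then Theorem 1 and Lemma 6 between rounds $s$ and $t$:

$$D(\mu_t)/N\le C/k+e^{Ck^d}\varepsilon_T+Ct\,\eta_T .$$

The right side is independent of $L$ and $\mu_0$. Let $t\to\infty$ and then $k\to\infty$. For $\eta_t=\eta_1/t^2$, choosing $k$ to be a small multiple of $(\ln t)^{1/d}$ gives the stated rate. ∎

### C. Threshold and emergent symmetry

We use three known facts about the nearest-neighbor Ising ferromagnet on $\mathbb Z^d$.

- A translation-invariant measure that minimizes the free energy density is a Gibbs measure [14].
- Every translation-invariant Gibbs measure is a mixture of the plus and minus states [15]. All such measures therefore agree on even observables.
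- For $d\ge2$, the correlator $\langle S_0S_x\rangle_J$ tends at large distance to the squared spontaneous magnetization, which is positive exactly for $J>J_c$ [16, 17].

*Proof of Corollary 4.* Take any sequence of sizes, rounds and initial priors with $t,L\to\infty$. Let $\nu_L$ be the translation average of $\mu_t$ if $l=1$, or of $\mathcal T\mu_t$ if $l=2$. By (4), the left side of (7) is $\nu_L(S_A)$. Theorems 1 and 3 and convexity give $D(\nu_L)/N\to0$.

Pass to a subsequence that converges locally to a translation-invariant measure $\nu$. For a fixed box $B$ and large $L$, Shearer's inequality gives $H(\nu_L)/N\le H(\nu_L|_B)/|B|$. Insert this in (5), let $L\to\infty$, and then let $B$ grow. The free energy density of $\nu$ is then at most $-\lim N^{-1}\ln Z$, which is the minimum. The three facts above give $\nu(S_A)=\langle S_A\rangle_J$ and the threshold. ∎

For Gaussian measurements on the square lattice the result is explicit. The threshold is $\Gamma_c=\frac14\ln(1+\sqrt2)$. Above it, Yang's formula [16] shows that the limiting Edwards-Anderson correlator tends at large distance to

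$$\big(1-\sinh^{-4}4\Gamma\big)^{1/4}.$$

The enlarged symmetry also emerges for any number of replicas, in the sense of relative entropy per site. Let $S^1,\dots,S^n$ be independent posterior samples, and let $P^{(n)}$ be the law of $(G,c,cS^1,\dots,cS^n)$. For $\mu=\pi$ this law is $\Pi^{(n)}=\Pi_G\otimes\nu_G^{\otimes(n+1)}$, which is invariant under all permutations of the $n+1$ configurations. For a general prior, the chain rule gives

$$D(P^{(n)}\|\Pi^{(n)})=D(P_{G,c}\|\Pi_{G,c})+n\,\mathbb E\,D(P_{a|G,c}\|\nu_G)\le n\,D(\mu).$$

Under the hypotheses of Theorem 3, the right side divided by $N$ tends to zero along $\mu_t$, uniformly in the size and the initial prior.

## VI. Outlook

For the protocols (3), the prior with enlarged replica symmetry is selected by the inference process itself. Its Gibbs free energy is a Lyapunov function for the map from priors to error laws. We end with some questions that the proofs leave open.

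*Perfect feedback.* Without stray flips we have proved convergence only at fixed volume. Lemma 5 allows $\ell(\mu_t)$ to grow linearly in $t$, whereas the summation in Sec. V B needs $\ell(\mu_t)=o(\sqrt t)$. We expect convergence uniform in the size from the infinite-temperature prior, but have not proved it.

*A finite number of rounds.* Corollary 4 takes the number of rounds to infinity before the distance. It does not decide whether long-range order appears after finitely many rounds. Nor does it prove the prediction of Refs. [4, 5] that $J_c/2$ is the threshold for a single measurement of the critical Ising model.

*Relaxation rates.* The logarithmic rate in Theorem 3 comes from the crude block estimate in Lemma 7. At $\Gamma=J_c/2$ one would like to know whether the true decay is a power law, and whether its exponent is related to those of the measurement transition.

*Other protocols.* By Appendix A, symmetric binary measurements do not reproduce any given Ising prior on long rings. If the enlarged symmetry emerges at large scales, as argued in Ref. [4], their self-reproducing priors might still have an Ising critical point.

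## Appendix A: Which protocols can reproduce an Ising prior?

**Proposition 8.** Consider any bond protocol whose two outcome laws are mutually absolutely continuous, and let $M$ be half the log-likelihood ratio. Suppose that the Ising measure at coupling $J$ is fixed by $\mathcal T$ on arbitrarily long rings. Then $K=J+M$ has a symmetric law given $S_e=-1$. Thus the protocol has the form (3), apart from the moment bound.

*Proof.* For an isolated bond with prior proportional to $e^{JS_e}$, the posterior mean is $m=\tanh K\in(-1,1)$. Put

$$u_k=\mathbb E\,m^k,\qquad \alpha_k=u_k-u_{k+1}.$$

Conditioning on $S_e=-1$ reweights the law of $m$ by $1-m$. So we must show that $\alpha_k=0$ for every odd $k$.

On a ring of $n+1$ bonds, the bond variables are independent ones conditioned to have product $1$. Let $m$ belong to the first bond, and let $y$ be the product of the corresponding variables for the other $n$ bonds. Relative to independent bonds, the record has density proportional to $1+my$. The posterior mean of the first bond is

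$$v=\frac{m+y}{1+my}=m+(1-m^2)\frac{y}{1+my}.$$

By (4), a fixed point requires $v(1-v)$ to have mean zero. In terms of independent bonds this says

$$R_n:=\mathbb E[(1-m)(1-y)\,v]=0 .$$

Expand $v$ through order $y^{j-1}$. The remainder is at most $2|y|^j$ in absolute value, so

$$R_n=\alpha_1(1-u_1^n)+\sum_{k=1}^{j-1}(-1)^{k-1}(\alpha_{k-1}-\alpha_{k+1})(u_k^n-u_{k+1}^n)+O\big((\mathbb E|m|^j)^n\big).$$

Suppose $j$ is the least odd index with $\alpha_j\ne0$. The terms with odd $k$ vanish because $u_k=u_{k+1}$. Those with even $k<j-1$ vanish because $\alpha_{k\pm1}=0$. Hence

$$R_n=\alpha_j\,u_{j-1}^n+O\big((\mathbb E|m|^j)^n\big).$$

Since $\mathbb E|m|^j<u_{j-1}$, this is nonzero for all large $n$, a contradiction. ∎

## Appendix B: Auxiliary estimates

### 1. Stray flips: proof of Lemma 6

Let $S\sim\mu$, let $\tilde S$ be the configuration after the flips, and let $\tilde\mu=\mathcal R_\eta\mu$. The ratio $\tilde\mu(s^x)/\tilde\mu(s)$ lies between $\eta$ and $1/\eta$, which bounds $\ell(\tilde\mu)$. The flips do not decrease the entropy, and they change the mean energy by at most $2JzN\eta$. By (5), this bounds $D(\tilde\mu)$.

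For the last claim, put $Q(s)=\mu(s^x)/\mu(s)$ and define $\tilde Q$ from $\tilde\mu$ in the same way. By (11),

$$\mathcal E_x(\mu)=\mathbb E\,\psi\big(w_x(S),Q(S)\big),\qquad\psi(w,Q)=1-w+w\ln w-w\ln Q .$$

We have $\tilde Q(\tilde S)=\mathbb E[Q(S)\mid\tilde S]$, and $\psi$ is convex in $Q$. Hence

$$\mathcal E_x(\tilde\mu)\le\mathbb E\,\psi\big(w_x(\tilde S),Q(S)\big).$$

The values of $\psi$ that occur in the last two displays are bounded by $C\ell(\mu)$ in absolute value. Also $w_x(\tilde S)=w_x(S)$ except with probability at most $z^2\eta$. The claim follows. ∎

### 2. From single sites to the free energy: proof of Lemma 7

Partition the torus into boxes $B$ with sides at most $2k$, so that at most $dN/k$ bonds join different boxes. If $L\le2k$, use the whole torus as one box. Otherwise, cut each direction into intervals of length between $k$ and $2k$.

Let $\mu_B$ and $\pi_B$ be the conditional laws in $B$ given all other spins. Both $\ln\pi(S)$ and $\sum_B\ln\pi_B(S_B)$ are within $CN/k$ of the log-probability of $S$ in the Ising model with the bonds between boxes removed. Moreover, $H(\mu)\ge\sum_BH(S_B\mid S_{B^c})$. Therefore

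$$D(\mu)\le CN/k+\sum_B\mathbb E\,D(\mu_B\|\pi_B).\tag{17}$$

Fix the spins outside $B$, and let $h=\mu_B/\pi_B$. Every configuration has $\pi_B$-probability at least $\theta=e^{-Ck^d}$. For a pair $\{S,S^x\}$ with $x\in B$, and with $p,p_0$ as in the proof of Lemma 5,

$$\mu_B(\{S,S^x\})\,(p-p_0)=\frac{\pi_B(S)\,\pi_B(S^x)}{\pi_B(S)+\pi_B(S^x)}\,\big[h(S)-h(S^x)\big].$$

The square of the left side is at most $\delta_x(\mu_B)$, defined with $\pi_B$ in place of $\pi$. The fraction on the right is at least $\theta/2$. Any two configurations in $B$ are connected by flipping each spin at most once, so

$$D(\mu_B\|\pi_B)\le\pi_B\big[(h-1)^2\big]\le(\max h-\min h)^2\le\frac{4|B|}{\theta^2}\sum_{x\in B}\delta_x(\mu_B).$$

Averaging over the outside spins turns $\delta_x(\mu_B)$ into $\delta_x(\mu)$. Substitution in (17) proves the lemma. ∎
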